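# Exact Communication Data Rates for Constrained Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed model predictive control (DMPC) is chosen for its ability to handle constraints, but the communication that the constraints themselves require has not been quantified. This work studies that cost for linear agents with a coupled quadratic cost and local polytopic constraints, connected by a tree. The problem data are common knowledge, the states are private, and the agents may share a random seed. To compute the input to accuracy $2^{-L}$ with failure probability $2^{-\Lambda}$, we show that $rL+\Lambda+O(\Lambda^{2/3}\log L)$ bits suffice on a link, where $r$ is given by ranks of blocks of the explicit MPC gains. Conversely, if $s$ constraints are weakly active at a state satisfying a transversality condition, every scheme needs $rL+\min(\Lambda,sL)-O(1)$ bits. We verify the condition for almost all problems with two single-input agents, $n\ge2$ states each, horizon at least $n$, input saturation, and loose state and terminal constraints. For these, the minimum number of bits is $2L+\min(\Lambda,(n-1)L)+o(L)$. Thus no deterministic scheme improves in leading order on sending one full state and returning one input, while a randomized scheme matches the unconstrained rate. With standard terminal conditions and large $L,\Lambda$, the randomized scheme yields a controller that never violates the constraints and is exponentially stable in the mean.

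## I. Introduction

In DMPC, the agents of a multi-agent system (MAS) solve a constrained optimal control problem together at every time step. When the data rate is limited, they can only approximate its solution. In this paper, we ask how many of the transmitted bits are needed *because of the constraints*.

In [2], [3], distributed optimization algorithms with shrinking quantization intervals are shown to converge linearly. Yang, Wang, Manzie, and Pu [1] embed such an algorithm in DMPC and divide the bit budget between quantizer resolution and iterations. They derive sufficient conditions for stability and minimize the budget subject to these conditions. The resulting rate belongs to one deterministic algorithm, and no converse is given. In [4], explicit MPC is used to remove the iterations, and data transfers are counted rather than bits.

Lower bounds on bits are known for distributed optimization [5]–[8]. They describe the order of growth for the worst member of a class of private objectives or constraints, so they do not give the rate of a specified controller. Communication complexity is applied to two-agent control tasks in [9], and rank bounds for smooth functions with real-valued messages go back to [10]. The MPC law is not smooth, and its nonsmooth points turn out to determine the deterministic rate.

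We consider linear agents, a quadratic cost, polytopic constraints, and a tree network. As in the off-line stage of [1], all agents know the problem data. The problem is fixed while the accuracy $L$ grows. Our contributions are as follows:

- We propose a scheme with a shared random seed in which the constraints cost only $\Lambda+O(\Lambda^{2/3}\log L)$ bits per link beyond the ranks of the gains (Theorem 1). For fixed failure probability, it attains the optimal coefficient of $L$ on all directed links simultaneously.
- We prove that $s$ weakly active constraints at a transversal state cost every scheme $\min(\Lambda,sL)-O(1)$ bits beyond those ranks (Theorem 2). For two agents with full-rank gain blocks and a transversal state of maximal order, this gives the entire trade-off to leading order (Theorem 3).
- Under standard terminal conditions and for large $L,\Lambda$, we show that the random failures are compatible with recursive feasibility and exponential stability in the mean (Theorem 4).
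- For almost all problems with two saturated single-input agents, $n\ge2$ states each, horizon at least $n$, and loose state and terminal constraints, we find three distinct optimal coefficients of $L$. They are $2n$ without interaction, $n+1$ without randomization, and $2$ with both (Theorem 5).

That randomization helps in comparing integers is classical [11]–[13], and our scheme builds on this. To our knowledge, the additive lower bound, its matching constant, and its generic occurrence in MPC are new.

## II. Preliminaries

Logarithms have base 2. For an accuracy $\varepsilon\in(0,1/4]$ and a failure probability $\delta\in[0,1/4]$, let
$$L:=\log(1/\varepsilon),\qquad \Lambda:=\log(1/\delta),$$
with $\Lambda=\infty$ if $\delta=0$. Constants, including those in $O(\cdot)$, may depend on the control problem and the operating set, but not on $\varepsilon$ or $\delta$. Let $\|x\|_P^2:=x^\top Px$, let $\mathbf 1$ be the all-ones vector, and let $e_k$ be the $k$th unit vector. Vector inequalities are componentwise, and polytopes are compact. We use two known results.

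**Lemma 1 ([17]).** *Let $H\succ0$. The minimizer $z^*(X)$ of*
$$\min_z\ \tfrac12z^\top Hz+z^\top FX\quad\text{s.t.}\quad Cz\le w+SX \tag{1}$$
*is continuous on the set of feasible $X$, and affine on each of finitely many polyhedra covering that set. In particular, it is Lipschitz.*

**Lemma 2 ([18]).** *For a nonempty polyhedron $\mathcal R=\{X: h_k^\top X\le c_k,\ k=1,\dots,k_0\}$, there is a constant $c$ such that $\operatorname{dist}(X,\mathcal R)\le c\max_k\max(h_k^\top X-c_k,0)$ for all $X$.*

## III. DMPC with Limited Communication Data Rates

### A. The DMPC Problem

Consider $M$ agents with dynamics $x_{i,t+1}=A_ix_{i,t}+B_iu_{i,t}$, where $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$. Let $X,U$ be the stacked states and inputs, and $A,B$ the block-diagonal system matrices. Following [1], the DMPC problem is
$$
\begin{aligned}
V(X):=\min\ &\sum_{\tau=0}^{N-1}\big(\|X(\tau)\|_Q^2+\|U(\tau)\|_R^2\big)+\|X(N)\|_P^2\\
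\text{s.t. }&X(0)=X,\quad X(\tau+1)=AX(\tau)+BU(\tau),\\
&(x_i(\tau),u_i(\tau))\in\mathcal C_{x,i}\times\mathcal C_{u,i},\quad x_i(N)\in\mathcal C_{f,i},
\end{aligned}\tag{2}
$$
for all $i$ and $0\le\tau<N$. The matrices $Q,R\succ0$ couple the agents, and $P=\operatorname{blkdiag}(P_1,\dots,P_M)\succ0$.

**Assumption 1.** The constraint sets are polytopes with the origin in their interiors. The communication graph is a tree.

The feasible set is a product $\mathcal X=\prod_i\mathcal X_i$ of polytopes. Eliminating the states gives (1) with $z=(U(0),\dots,U(N-1))$. The optimal control law is $\pi^*(X)=\Xi z^*(X)$, where $\Xi$ selects $U(0)$.

The state is known to lie in an *operating set* $\mathcal D=\prod_i\mathcal D_i\subseteq\mathcal X$, a product of full-dimensional polytopes. By Lemma 1, $\mathcal D$ is a finite union of full-dimensional polytopes $\mathcal R_\nu$ on which $\pi^*(X)=K^\nu X+k^\nu$.

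Removing a link $\{i,j\}$ splits the agents into a set $\mathcal V_{ij}\ni i$ and a set $\mathcal V_{ji}\ni j$. When the link is fixed, subscripts $[i]$ and $[j]$ denote the corresponding subvectors and column blocks. For a gain $K$, let $K_{ij}$ be the block that maps the states in $\mathcal V_{ij}$ to the inputs in $\mathcal V_{ji}$. Define
$$r_{ij}:=\max_\nu\operatorname{rank}K^\nu_{ij}.$$

### B. Communication Model

Agent $i$ knows the problem data and $x_i$. A *scheme* follows a fixed schedule of one-bit transmissions, $T_{ij}$ of which go from $i$ to $j$. Each bit sent by an agent, and its output $\hat u_i$, is a function of its state, the bits it has received, and a shared random seed independent of $X$. Computation is unrestricted. The scheme *fails* if $\|\hat U-\pi^*(X)\|_\infty>\varepsilon$. It is *$(\varepsilon,\delta)$-accurate* if, for every $X\in\mathcal D$, it fails with probability at most $\delta$. Deterministic schemes are covered by $\delta=0$.

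Fix the seed and a link, and call the bits crossing that link the *transcript*. Induction over the schedule gives the standard rectangle property [11]:

**(R)** The output $\hat U_{[j]}$ is determined by $X_{[j]}$ and the bits sent from $i$ to $j$, and symmetrically. If $X$ and $X'$ have the same transcript, so does $Y=(X_{[i]},X'_{[j]})$. The output at $Y$ then agrees with that at $X$ on side $[i]$, and with that at $X'$ on side $[j]$.

### C. Junctions of the Control Law

We call $\bar X\in\mathcal X$ a *junction of order $s\ge0$* if the rows of $C$ active at $z^*(\bar X)$ are linearly independent and exactly $s$ of them are weakly active, i.e., have zero multiplier. Subscript $0$ denotes these rows, and subscript $+$ the other active rows.

Let $z^0(X)$ minimize the cost in (1) subject only to $C_+z=w_++S_+X$. It is affine in $X$, and $z^0(\bar X)=z^*(\bar X)$. Define $K$ and $G$ by
$$\Xi z^0(\bar X+v)=\pi^*(\bar X)+Kv,\qquad C_0z^0(\bar X+v)-w_0-S_0(\bar X+v)=Gv.$$
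Let the columns of $\Pi$ form a basis of $\ker C_+$, and set
$$\hat H:=\Pi(\Pi^\top H\Pi)^{-1}\Pi^\top,\qquad W:=C_0\hat HC_0^\top,\qquad E:=\Xi\hat HC_0^\top.$$
Linear independence gives $W\succ0$. Let $\lambda(y)$ minimize $\frac12\lambda^\top W\lambda-y^\top\lambda$ over $\lambda\ge0$. This map is Lipschitz and positively homogeneous, and it vanishes exactly when $y\le0$. If $I$ is the support of $\lambda(y)$, then $\lambda_I=W_{II}^{-1}y_I$. The next lemma is a standard sensitivity formula; cf. [19].

**Lemma 3.** *At a junction $\bar X$, for all sufficiently small $v$, the state $\bar X+v$ is feasible and*
$$\pi^*(\bar X+v)=\pi^*(\bar X)+Kv-E\lambda(Gv). \tag{3}$$

*Proof.* Let $X=\bar X+v$, $\lambda=\lambda(Gv)$, and $z=z^0(X)-\hat HC_0^\top\lambda$. The rows $+$ hold with equality. The rows $0$ have slack $W\lambda-Gv\ge0$, which is complementary to $\lambda$. Since $\Pi^\top(Hz+FX+C_0^\top\lambda)=0$, there is a unique $\mu$ with $Hz+FX+C_0^\top\lambda+C_+^\top\mu=0$. For small $v$, continuity keeps $\mu$ positive and the remaining constraints strict. Hence $z$ satisfies the KKT conditions. ∎

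A junction in the interior of $\mathcal D$ is *transversal* for the link $\{i,j\}$ if $E$ has no zero column,
$$\operatorname{rank}K_{ij}=r_{ij},\qquad \operatorname{rank}\begin{bmatrix}G_{[i]}\\K_{ij}\end{bmatrix}=s+r_{ij}, \tag{4}$$
and (4) also holds with $i,j$ exchanged. In words, each weakly active constraint affects the applied input. Moreover, either side can move these constraints independently of its own linear effect on the other side's input.

## IV. DMPC Scheme with Randomized Quantization

In this section, we propose a scheme that first identifies a suitable affine law and then evaluates it.

> **Algorithm 1: Randomized Evaluation of the DMPC Law**
>
> **Off-line stage:**
> 1. Compute the regions $\mathcal R_\nu$, the decision tree of Lemma 4, and the factorizations of Lemma 6.
>
> **On-line stage:**
>
> 2. Evaluate the decision tree by Lemma 5 to obtain a common index $\nu$.
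> 3. Evaluate $K^\nu X+k^\nu$ by Lemma 6.

### A. Locating the Region

A *sum query* asks whether $\sum_ia_i=0$, where $a_i$ is an integer known to agent $i$. The bisection below follows the comparison protocols of [12], [13].

**Lemma 4.** *There is a decision tree of sum queries with depth $O(\log L)$ which, for every $X\in\mathcal D$, returns $\nu$ with $\|K^\nu X+k^\nu-\pi^*(X)\|_\infty\le\varepsilon/2$.*

*Proof.* Let $\eta$ be a small constant multiple of $\varepsilon$. For each inequality $\sum_ih_i^\top x_i\le c$ defining a region, let $a_i=\lfloor(h_i^\top x_i-c/M)/\eta\rfloor$ and $\sigma=\sum_ia_i$. If the inequality holds, then $\sigma\le0$. If $\sigma\le0$, it is violated by less than $M\eta$.

Return the first region all of whose inequalities have $\sigma\le0$. One exists, since a region containing $X$ qualifies. By Lemma 2, $X$ is within $O(\eta)$ of the returned region. On that region the affine law equals $\pi^*$, and both maps are Lipschitz, so the error is $O(\eta)\le\varepsilon/2$.

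The number of inequalities is constant, so it remains to decide one sign. We have $|a_i|<2^b$ for an integer $b=L+O(1)$. Let $\sigma_l=\sum_i\lfloor a_i/2^l\rfloor$, and call level $l$ *small* if $|\sigma_l|\le M$. Smallness, and the value of a small $\sigma_l$, can be determined with $2M+1$ queries.

Level $b$ is small. If level $0$ is small, we know $\sigma$. Otherwise, bisection over $O(\log b)$ levels finds $l$ such that $l+1$ is small and $l$ is not. Since $0\le\sigma_l-2\sigma_{l+1}\le M$, we have $|\sigma_l|\le3M$, and $6M+1$ more queries determine $\sigma_l$. Finally, $2^l\sigma_l\le\sigma<2^l(\sigma_l+M)$ and $|\sigma_l|>M$, so $\sigma$ has the sign of $\sigma_l$. ∎

For two parties, a tree of $D$ equality queries can be evaluated with $O(D+\Lambda)$ bits [14]. That result uses the noisy search of [15] and retests all earlier equalities together. We need the coefficient of $\Lambda$ to be one. We therefore keep the joint test and charge almost all wasted bits to false acceptances, in the spirit of the error budgets in [16].

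**Lemma 5.** *Let $\delta>0$. A decision tree of sum queries with depth $D\ge1$ can be evaluated with $\Lambda+O(\Lambda^{2/3}D)$ bits per link, counting both directions. All agents obtain the same leaf, which is correct with probability at least $1-\delta$.*

*Proof.* The proof has three parts: (i) a joint test, (ii) a walk on the decision tree, and (iii) the choice of parameters.

**(i)** Let $g\ge3$ be an integer and $q=2^{g+\lceil\log 2M\rceil}$. To test equations $\sum_ia_{i,e}=0$, indexed by $e$, draw fresh independent $\omega_e$ uniformly from $[0,1)$ using the seed. Agent $i$ forms $\lfloor q\sum_e\omega_ea_{i,e}\rfloor$. These integers are added modulo $q$ towards a root agent. The root accepts if the sum is congruent to one of $0,-1,\dots,-(M-1)$, and broadcasts its decision. This costs $g+O(1)$ bits per link.

Let $\theta=\sum_e\omega_e\sum_ia_{i,e}$. Before reduction modulo $q$, the sum lies in $(q\theta-M,q\theta]$. If all equations hold, then $\theta=0$ and the test accepts. Otherwise $\theta$ is uniform modulo 1, and the test accepts with probability at most $2M/q\le2^{-g}$.

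**(ii)** Attach to each node the equations answered "yes" on the path to it. Call the node *sound* if they all hold. Order the nodes depth first, with a node before its subtrees and the yes-subtree before the no-subtree.

Start at the top node and repeatedly test the equations of the current node. After a rejection, move to the first node following its subtree. After $g$ acceptances at an internal node, *expand* it by moving to its yes-child. At a leaf, remain until a rejection occurs. After $\kappa$ tests, output the current node if it is a leaf, and a default leaf otherwise.

The correct leaf and its ancestors are sound. Hence the walk never passes that leaf, and stays there once it arrives. Every earlier node that is not its ancestor is unsound, since the path to such a node answers "yes" to a false equation.

Suppose the walk has not arrived after $\kappa$ tests, of which $f$ were false acceptances. There were at most $gD$ correct acceptances. At most $D+f/g$ nodes were expanded. Every rejected node is a child of an expanded node and is rejected once. Therefore
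$$\kappa\le gD+f+2(D+f/g)=(g+2)(D+f/g).$$

**(iii)** Set $\kappa=(g+2)(D+k)$ with
$$g=3+\lceil\Lambda^{1/3}\rceil,\qquad k=\Big\lceil\frac{\Lambda+(g+2)D}{g^2-g-2}\Big\rceil.$$
An error requires $f\ge gk$. Given the past, each test is a false acceptance with probability at most $2^{-g}$. A union bound over the positions of $gk$ such tests bounds the error probability by $2^{\kappa-g^2k}\le2^{-\Lambda}$. The number of bits per link is
$$(g+O(1))\kappa=\Lambda(1+O(1/g))+O(g^2D)=\Lambda+O(\Lambda^{2/3}D).\qquad∎$$

### B. Evaluating the Affine Law

The following recursion is the tree form of multiplication by a quasiseparable matrix [20].

**Lemma 6.** *Given any common index $\nu$ and any $X\in\mathcal D$, each agent can compute its part of $K^\nu X+k^\nu$ within $\varepsilon/2$ in the $\infty$-norm. The computation is deterministic and uses $r_{ij}L+O(1)$ bits on every directed link $(i,j)$.*

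*Proof.* Take rank factorizations $K^\nu_{ij}=\Theta_{ij}\Psi_{ij}$, and let $\zeta_{ij}=\Psi_{ij}X_{\mathcal V_{ij}}$. This vector has at most $r_{ij}$ entries. The set $\mathcal V_{ij}$ consists of $i$ and the sets $\mathcal V_{li}$ for the neighbors $l\ne j$ of $i$. Since $\mathcal V_{ji}\subseteq\mathcal V_{il}$, the contribution of $\mathcal V_{li}$ to $K^\nu_{ij}X_{\mathcal V_{ij}}$ is a subvector of $\Theta_{li}\zeta_{li}$. Applying a left inverse of $\Theta_{ij}$ shows that $\zeta_{ij}$ is a linear function of $x_i$ and these $\zeta_{li}$.

All messages can thus be computed in one sweep towards the root and one sweep back. Agent $i$'s input is an affine function of $x_i$ and its incoming messages. Round each message to a grid whose step is a small constant multiple of $\varepsilon$. The errors pass through finitely many fixed linear maps, so the final error is at most $\varepsilon/2$. The messages are bounded, so each entry needs $L+O(1)$ bits. ∎

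Combining Lemmas 4–6 gives the following result.

**Theorem 1.** *Suppose Assumption 1 holds and $\delta>0$. Then Alg. 1 is $(\varepsilon,\delta)$-accurate, and on every link*
$$
\begin{aligned}
T_{ij}&\le r_{ij}L+\Lambda+O(\Lambda^{2/3}\log L),\\
T_{ij}+T_{ji}&\le(r_{ij}+r_{ji})L+\Lambda+O(\Lambda^{2/3}\log L).
\end{aligned}\tag{5}
$$

## V. Data Rate and Stability Analysis

In this section, we derive the converse bounds and close the loop. The proofs of Theorems 2–5 are in the Appendix.

### A. Necessary Data Rates

**Theorem 2.** *Suppose Assumption 1 holds. Every $(\varepsilon,\delta)$-accurate scheme satisfies $T_{ij}\ge r_{ij}L-O(1)$ on every directed link. If there is a junction of order $s$ that is transversal for $\{i,j\}$, then also*
$$T_{ij}+T_{ji}\ge(r_{ij}+r_{ji})L+\min(\Lambda,sL)-O(1). \tag{6}$$

For fixed $\delta>0$, the optimal coefficient of $L$ on each directed link is therefore $r_{ij}$, without any transversality condition. On a link with a transversal junction of order $s$, the bounds (5) and (6) agree up to $O(L^{2/3}\log L)$ whenever $\Lambda\le sL$.

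For two agents, we can also treat larger $\Lambda$. Let $s_{\max}$ be the largest order of a junction in $\mathcal D$ if every state in $\mathcal D$ is a junction, and let $s_{\max}=\infty$ otherwise. Define
$$\bar s:=\min(s_{\max},\,n_1-m_2,\,n_2-m_1).$$
Let $T^*(\varepsilon,\delta)$ be the least value of $T_{12}+T_{21}$ over all $(\varepsilon,\delta)$-accurate schemes.

**Theorem 3.** *Suppose Assumption 1 holds, $M=2$, $r_{12}=m_2$, $r_{21}=m_1$, and there is a transversal junction of order $\bar s$. Then*
$$T^*(\varepsilon,\delta)=(m_1+m_2)L+\min(\Lambda,\bar sL)+O(L^{2/3}\log L).$$
*If $\Lambda\ge\bar sL$, the remainder is $O(1)$ and a deterministic scheme attains the bound.*

**Remark 1.** The lower bounds allow any number of iterations and any division of bits among them. They concern one time step, with prior knowledge represented by $\mathcal D$. This also covers warm starts under disturbances that range over a product of full-dimensional polytopes and preserve feasibility. Even if all agents are told the whole past, the new state ranges over a set of the form $\mathcal D$. If accuracy is required given the past, Theorem 2 applies with the ranks and junctions of that set.

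**Remark 2.** The results are asymptotic in the accuracy. The remainder in (5) grows with the number of inequalities in the explicit solution, which can be exponential in the problem size. We make no claim of computational efficiency.

### B. Recursive Feasibility and Stability

We use the terminal conditions of [1].

**Assumption 2.** We have $\mathcal C_{f,i}\subseteq\mathcal C_{x,i}$. There is $K_f=\operatorname{blkdiag}(K_{f,1},\dots,K_{f,M})$ such that every $X\in\mathcal C_f:=\prod_i\mathcal C_{f,i}$ satisfies $(A+BK_f)X\in\mathcal C_f$, $K_fX\in\prod_i\mathcal C_{u,i}$, and
$$\|(A+BK_f)X\|_P^2\le\|X\|_P^2-\|X\|_Q^2-\|K_fX\|_R^2.$$

Let $|X|:=\max_i\|x_i\|_{P_i}$. Fix $\varrho>0$ such that (2) is feasible with no active constraint when $|X|\le\varrho$. Let $\mathcal U_i(x_i)$ be the polytope of first inputs of the feasible local plans from $x_i$.

> **Algorithm 2: DMPC Framework with Randomized Quantization**
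>
> At each time step:
> 1. Decide whether $|X_t|\le c_0\varepsilon$ and whether $|X_t|\le\varrho$, using two bits per directed link.
> 2. If $|X_t|\le c_0\varepsilon$, apply $u_{i,t}=K_{f,i}x_{i,t}$ and skip the remaining steps.
> 3. Run Alg. 1 with $\mathcal D=\mathcal X$ and a fresh seed. If $|X_t|\le\varrho$, use the index of the unconstrained law.
> 4. Apply the Euclidean projection of $\hat u_i$ onto $\mathcal U_i(x_{i,t})$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. There are $c_0,c,\varepsilon_0,\delta_0>0$ and $\mu\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$, $0<\delta\le\delta_0$, and $X_0\in\mathcal X$, Alg. 2 has the following properties:*

1. *For every realization of the seeds, $X_t\in\mathcal X$ and the constraints hold at all times.*
2. *Given the past, $\|U_t-\pi^*(X_t)\|\le c\varepsilon$ with probability at least $1-\delta$.*
3. *$\mathbb E\|X_t\|\le c\mu^t\|X_0\|$ for all $t$.*

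## VI. Two-Agent Control Problem with Input Saturation

We now show that transversal junctions are typical in a basic setting. Let $M=2$, $m_1=m_2=1$, $n_1=n_2=n\ge2$, $N\ge n$, $\mathcal C_{u,i}=[-\bar u_i,\bar u_i]$, and $\mathcal D=\mathcal X$. The unconstrained minimizer of (1) is $ZX$, where $Z=-H^{-1}F$ has rows indexed by $(i,\tau)$. Define
$$\mathcal R_{\rm u}:=\{X:|Z_{(i,\tau)}X|\le\bar u_i\text{ for all }i,\tau\}.$$

**Assumption 3.** For every $X\in\mathcal R_{\rm u}$, the prediction generated by $ZX$ stays in the interiors of the state and terminal constraint sets.

**Theorem 5.** *In this setting, there is a nonzero polynomial in the entries of $(A_i,B_i,P_i,Q,R)$ with the following property. If it does not vanish at the problem data, and Assumptions 1 and 3 hold, then*
$$T^*(\varepsilon,\delta)=2L+\min\big(\Lambda,(n-1)L\big)+O(L^{2/3}\log L).$$
*Moreover, the least values of $T_{12}+T_{21}$ in the following classes are:*

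| Class of schemes | Minimum number of bits |
|---|---|
| Randomized, no sent bit depends on a received bit, $\delta\le 1/(2n)$ | $2nL+O(1)$ |
| Deterministic, any number of rounds | $(n+1)L+O(1)$ |
| Randomized, any number of rounds, fixed $\delta>0$ | $2L+O(\log L)$ |

For three states and one input per agent, the dimensions of the vehicle model in [1], the coefficients are 6, 4, and 2. On an operating set where no constraint becomes active, all three equal 2, since each agent sends one scalar. The gaps are thus caused entirely by the saturation.

**Remark 3.** Where the polynomial is nonzero, $\mathcal R_{\rm u}$ is bounded. Assumption 3 then holds if the input bounds are small enough, or if the state and terminal sets are large enough. It is compatible with Assumption 2. For example, if the $A_i$ are Schur stable, take $K_f=0$, large multiples of local Lyapunov matrices as $P_i$, and large invariant polytopes as terminal sets.

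## VII. Conclusions

We quantified the communication cost of polytopic constraints in linear-quadratic DMPC on trees. With a shared seed and a fixed failure probability, the leading-order rate is given by the ranks of the explicit gains. At a transversal junction of order $s$, each further bit of reliability costs one transmitted bit to leading order, for $\Lambda$ up to $sL$. For two agents under the conditions of Theorem 3, this describes the whole trade-off. The exact deterministic rates for larger networks and the case of nonpolyhedral constraints remain open.

## Appendix

### A. Proof of Theorem 2

It suffices to consider small $\varepsilon$, since the remaining values are absorbed in $O(1)$.

The first bound is a packing argument, as in [5]. Choose an interior point of a region attaining $r_{ij}$, and vary only $X_{[i]}$. This gives $\Omega(\varepsilon^{-r_{ij}})$ states whose values of $\pi^*_{[j]}$ are pairwise more than $2\varepsilon$ apart. Some seed succeeds on three quarters of them. By (R), these states need distinct bit strings from $i$ to $j$.

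For (6), let $r=r_{ij}+r_{ji}$ and $T=T_{ij}+T_{ji}$. We take states lying just inside the weakly active constraints and combine halves of different states, which activates some of those constraints. The resulting change of the input could be cancelled by its linear part. A coloring with constantly many colors excludes this.

**(i) A grid of states.** For each nonempty $I\subseteq\{1,\dots,s\}$, the linear map $y\mapsto E_IW_{II}^{-1}y_I$ is nonzero, because the columns $E_I$ are nonzero. Choose a nonzero row $\ell_I$ of this map, and let $\iota(I)$ be the corresponding input coordinate. Choose $p>0$ in $\mathbb R^s$ outside the kernels of all $\ell_I$, scaled so that $|\ell_Ip|\ge1$ for every $I$.

By (4), there are matrices $\Gamma_i$ and $\Phi_i$, with $s$ and $r_{ij}$ columns, such that
$$G_{[i]}\Gamma_i=I_s,\qquad G_{[i]}\Phi_i=0,\qquad K_{ij}\Phi_i\text{ is injective}.$$
Choose $\Gamma_j,\Phi_j$ symmetrically. Consider the states $\bar X+v$ with
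$$v_{[i]}=\Phi_i\alpha+\Gamma_i\xi,\qquad v_{[j]}=\Phi_j\beta-\Gamma_j(\xi'+4\varepsilon p).$$
The state determines $(\alpha,\xi,\beta,\xi')$, and $Gv=\xi-\xi'-4\varepsilon p$.

Let every parameter coordinate range over $\{0,\Delta,\dots,(J-1)\Delta\}$. Take $\Delta$ to be a constant multiple of $\varepsilon$ with $\Delta>4\varepsilon\|p\|_\infty$. Take it large enough that distinct grid values of $\alpha$ give values of $K_{ij}\Phi_i\alpha$ more than $2\varepsilon$ apart in the $\infty$-norm, and likewise for $\beta$. We can choose $J=\Theta(1/\varepsilon)$ so that all $J^{r+2s}$ grid states lie in $\mathcal D$ and satisfy (3).

Call a grid state *diagonal* if $\xi=\xi'$. There are $J^{r+s}$ diagonal states, and $\lambda(Gv)=0$ at each of them.

**(ii) A coloring.** For a diagonal state $X$, define
$$\phi_I(X)=\begin{cases}(K_{ij}v_{[i]})_{\iota(I)}-\ell_I\xi,&\iota(I)\text{ on side }[j],\\-(K_{ji}v_{[j]})_{\iota(I)}-\ell_I\xi,&\iota(I)\text{ on side }[i].\end{cases}$$
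Let $h_I=2\varepsilon|\ell_Ip|\ge2\varepsilon$. Color $X$ by the residues $\lfloor\phi_I(X)/h_I\rfloor\bmod4$ for all nonempty $I$. There are at most $4^{2^s}$ colors. If $X,X'$ have the same color, then $\phi_I(X)-\phi_I(X')$ is at distance less than $h_I$ from a multiple of $4h_I$. Since $4\varepsilon\ell_Ip=\pm2h_I$, we obtain
$$|\phi_I(X)-\phi_I(X')+4\varepsilon\ell_Ip|>2\varepsilon. \tag{7}$$

By averaging, fix a seed for which the failing fraction of diagonal states and the failing fraction of all grid states sum to at most $2\delta\le1/2$. There is then a set $\mathcal S$ of successful diagonal states of one color with $|\mathcal S|\ge\gamma J^{r+s}$, where $\gamma=4^{-2^s}/2$. Let $\mathcal P$ be the set of ordered pairs in $\mathcal S$ with equal transcripts. By Cauchy–Schwarz,
$$|\mathcal P|\ge\gamma^2J^{2r+2s}\,2^{-T}. \tag{8}$$

**(iii) Combined states.** Let $(X,X')\in\mathcal P$ have parameters $(\alpha,\xi,\beta,\xi)$ and $(\alpha',\xi',\beta',\xi')$. Then $Y=(X_{[i]},X'_{[j]})$ is the grid state $(\alpha,\xi,\beta',\xi')$.

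The map $(X,X')\mapsto Y$ is injective on $\mathcal P$. Indeed, by (R), the output at $Y$ on side $[j]$ is within $\varepsilon$ of $\pi^*_{[j]}(X')$. With $\beta',\xi'$ known, the choice of $\Delta$ leaves at most one value of $\alpha'$. The output on side $[i]$ determines $\beta$ in the same way.

Suppose some coordinate of $\xi-\xi'$ is positive. It is then at least $\Delta$, so $\lambda(\xi-\xi'-4\varepsilon p)$ has nonempty support $I$. Let $\tilde X=X'$ if $\iota(I)$ is on side $[j]$, and $\tilde X=X$ otherwise. By (3),
$$\pi^*_{\iota(I)}(Y)-\pi^*_{\iota(I)}(\tilde X)=\phi_I(X)-\phi_I(X')+4\varepsilon\ell_Ip.$$
By (R), the outputs at $Y$ and $\tilde X$ agree in this coordinate. The scheme succeeds at $\tilde X$, so (7) shows that it fails at $Y$.

**(iv) Counting.** By injectivity, at most $J^{r+s}$ pairs in $\mathcal P$ have $\xi=\xi'$. For any other pair, at least one of its two orderings produces a failing grid state. There are at most $2\delta J^{r+2s}$ such states. Hence
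$$|\mathcal P|\le J^{r+s}+4\delta J^{r+2s}.$$
Together with (8), this gives $2^T\ge\gamma^2J^r/(J^{-s}+4\delta)$. Since $\log J=L+O(1)$, (6) follows. ∎

### B. Proof of Theorem 3

Theorem 2 gives the lower bound, and Theorem 1 gives the upper bound for $\Lambda\le\bar sL$. It remains to construct a deterministic scheme with $(m_1+m_2+\bar s)L+O(1)$ bits. All quantities below are sent with accuracy equal to a small constant multiple of $\varepsilon$.

First, agent 1 can send a nearby point of a net of $\mathcal D_1$. Agent 2 evaluates the Lipschitz map $\pi^*$ and returns the input of agent 1. This uses $(n_1+m_1)L+O(1)$ bits. Exchanging the roles gives $(n_2+m_2)L+O(1)$.

Next, suppose $s_{\max}<\infty$. The neighborhoods in Lemma 3 cover the compact set $\mathcal D$. We can therefore partition each $\mathcal D_i$ into finitely many cells such that every product of cells lies in one neighborhood. The agents exchange cell indices, using $O(1)$ bits, and so agree on a junction. Agent 1 sends $G_{[1]}v_{[1]}$ and $K_{12}v_{[1]}$. Agent 2 approximates $\lambda(Gv)$ and obtains its input from (3). It returns $K_{21}v_{[2]}-(E\lambda)_{[1]}$, from which agent 1 obtains its input. Since $\lambda$ is Lipschitz, $(s_{\max}+m_2+m_1)L+O(1)$ bits suffice. The best of the three schemes has the required length. ∎

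### C. Proof of Theorem 4

Let $\Omega=\{X:|X|\le c_0\varepsilon\}$. Once $c_0$ is fixed below, choose $\varepsilon_0$ so that $\Omega\subseteq\mathcal C_f$. Applying Assumption 2 to states with one nonzero block shows that $K_f$ does not increase any $\|x_i\|_{P_i}$. Hence $\Omega$ is invariant, feasibility holds on it, and $\|X\|_P$ contracts there by a constant factor less than one.

Outside $\Omega$, every agent applies the first input of a feasible local plan. Shifting this plan and appending the terminal controller gives a feasible plan at the next step. This proves item 1.

Since $\pi_i^*(X)\in\mathcal U_i(x_i)$, the projection does not increase the Euclidean error. On $\Omega$, both $K_fX$ and $\pi^*(X)$ are $O(\varepsilon)$. This proves item 2.

For item 3, we use $\psi=\sqrt V$, as in [1]. It is a weighted norm of the optimal prediction. By Lemma 1, it is Lipschitz and satisfies $c_1\|X\|\le\psi(X)\le c_2\|X\|$ with $c_1>0$. The shifted optimal plan gives $V(AX+B\pi^*(X))\le V(X)-\|X\|_Q^2$. Thus $\psi$ contracts by a factor $\mu_1<1$ under $\pi^*$.

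If $X_t\notin\Omega$ and Step 3 succeeds, then $\psi(X_{t+1})\le\mu_1\psi(X_t)+c_3\varepsilon$, where $c_3$ does not depend on $c_0$. For large $c_0$, this is at most $\mu_2\psi(X_t)$ with $\mu_2=(1+\mu_1)/2$. Step 3 can fail only if $|X_t|>\varrho$. In that case $\psi(X_{t+1})\le c_4\psi(X_t)$, because $\psi$ is bounded on $\mathcal X$. Choose $\delta_0$ with $\mu_2+c_4\delta_0<1$.

Let $\tilde\psi=\psi$ outside $\Omega$ and $\tilde\psi=c_5\|\cdot\|_P$ on $\Omega$, where $c_5>0$ satisfies $c_5\|\cdot\|_P\le\psi$. In both cases,
$$\mathbb E[\tilde\psi(X_{t+1})\mid X_t]\le\mu\,\tilde\psi(X_t)$$
for a constant $\mu<1$. Since $\tilde\psi$ lies between two positive constant multiples of $\|\cdot\|$, item 3 follows. ∎

### D. Proof of Theorem 5

**(i) Generic properties.** We show that the following hold outside the zero set of a nonzero polynomial:

- **(a)** Any $n$ rows of $Z$ other than $(2,N-1)$ are linearly independent when restricted to the columns of either agent.
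- **(b)** $Z$ has rank $2n$.
- **(c)** Every entry of $H^{-1}$ in position $((i,0),(j,\tau))$ with $\tau\ge1$ is nonzero.

These properties follow from the nonvanishing of finitely many rational functions of the data. It suffices to show that none of them is identically zero. We may use different test data for each, and the test weights need not be positive definite.

Take $B_i=\mathbf 1$, $P=tI$, $Q=tQ'$, and $R^{-1}=\begin{bmatrix}2&1\\1&2\end{bmatrix}$. Then $H=I_N\otimes R+tH'$ and $F=tF'$, where block row $\tau$ of $F'$ is
$$B^\top(A^\top)^{N-1-\tau}A^N+\sum_{k=\tau+1}^{N-1}B^\top(A^\top)^{k-1-\tau}Q'A^k.$$
Consequently $Z=-t(I_N\otimes R^{-1})F'+O(t^2)$ as $t\to0$.

For (a) and the columns of agent 1, take $A_1=\operatorname{diag}(\beta_1,\dots,\beta_n)$, $A_2=0$, $Q'_{11}=Q'_{22}=0$, and $Q'_{21}=(Q'_{12})^\top=\mathbf 1q^\top$. Column $c$ of $F'$ has entry $\beta_c^{2N-1-\tau}$ in row $(1,\tau)$. In row $(2,\tau)$, it has entry $nq_c\beta_c^{\tau+1}$ for $\tau\le N-2$, and zero for $\tau=N-1$.

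The $2N-1$ nonzero entries are distinct monomials in $(\beta_c,q_c)$. After multiplication by $I_N\otimes R^{-1}$ and deletion of either row with $\tau=N-1$, they remain linearly independent polynomials. Any $n$ independent polynomials have a nonsingular evaluation matrix at some $n$ points $(\beta_c,q_c)$. The chosen minor of $Z$ is then nonzero for small $t\ne0$. Exchanging the agents treats the columns of agent 2.

For (b), take $Q'=0$ and diagonal $A_i$ with distinct positive entries. Up to row order, $F'$ is block diagonal with two blocks $(\beta_c^{2N-1-\tau})_{\tau,c}$. These are scaled Vandermonde matrices and have rank $n$, since $N\ge n$.

For (c), take $Q'=0$ and $A=I$. Every $2\times2$ block of $H'$ equals $nI_2$. For $\tau\ge1$, block $(0,\tau)$ of $H^{-1}$ is therefore $-tnR^{-2}+O(t^2)$, and $R^{-2}$ has no zero entry.

**(ii) A transversal junction.** By (b), $\mathcal R_{\rm u}$ is a polytope with the origin in its interior. Let $\mathcal B=\{(1,0),(2,0),(2,N-1)\}$, and choose a vertex of $\mathcal R_{\rm u}\cap\{Z_{\mathcal B}X=0\}$. The input bounds that are tight there have rows outside $\mathcal B$, and these rows have rank at least $2n-3\ge n-1$.

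The smallest face of $\mathcal R_{\rm u}$ containing this vertex thus has codimension at least $n-1$. It lies in a face of codimension exactly $n-1$, and we choose $\bar X$ in the relative interior of the latter. The rows tight at $\bar X$ are also tight at the vertex, so they avoid $\mathcal B$. They have rank $n-1$, so by (a) there are exactly $n-1$ of them.

By Assumption 3, $z^*(\bar X)=Z\bar X$ and these input bounds are the only active constraints. They are linearly independent and have zero multipliers. Thus $\bar X$ is a junction of order $n-1$, and it is interior to $\mathcal X$ by Lemma 3.

Here $\hat H=H^{-1}$ and $K=\Xi Z$, and $G$ consists of the tight rows of $Z$ up to sign. By (a), the matrices $\begin{bmatrix}G_{[1]}\\K_{12}\end{bmatrix}$ and $\begin{bmatrix}G_{[2]}\\K_{21}\end{bmatrix}$ are nonsingular. Since $K$ is the gain on $\mathcal R_{\rm u}$, we have $r_{12}=r_{21}=1$. By (c), every entry of $E$ is nonzero. Hence $\bar X$ is transversal and $\bar s=n-1$. Theorems 1–3 give the formula for $T^*$ and the last two rows of the table.

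**(iii) Schemes without interaction.** Exchanging quantized states uses $2nL+O(1)$ bits. For the converse, let
$$y^0=-\mathbf 1,\qquad y^k=We_k-\sum_{l\ne k}e_l\quad(1\le k\le n-1).$$
Near $y^0$ we have $\lambda(y)=0$. Near $y^k$, strict complementarity gives $\lambda(y)=e_ky_k/W_{kk}$.

Since $G_{[2]}$ is onto, we can fix small vectors $v^k_{[2]}$ such that $G_{[2]}v^k_{[2]}$ is a positive multiple of $y^k$. For $v_{[1]}$ in a fixed small ball, (3) shows that the $n$ functions $v_{[1]}\mapsto\pi_2^*(\bar X+(v_{[1]},v^k_{[2]}))$ are affine. Their gradients are
$$K_{12}\qquad\text{and}\qquad K_{12}-\frac{E_{2k}}{W_{kk}}\,e_k^\top G_{[1]}\quad(1\le k\le n-1),$$
which are linearly independent by part (ii).

The ball therefore contains $\Omega(\varepsilon^{-n})$ points, any two of which differ by more than $2\varepsilon$ in one of these functions. Since $n\delta\le1/2$, some seed succeeds at all $n$ associated states for at least half of the points. The message of agent 1 does not depend on $x_2$, so these points need distinct messages. Hence $T_{12}\ge nL-O(1)$, and the same argument applies to $T_{21}$. ∎
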